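\documentclass[aps,prx,twocolumn,nofootinbib,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\providecommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\Udbl}{\overleftrightarrow{\Upsilon}}

\begin{document}

\title{Optimal Sample Complexity of Temporal State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A temporal state collects the multi-time correlations of a quantum process into one operator, and temporal state tomography (TST) is the task of learning this operator from repeated runs. The existing guarantee for TST is an upper bound that depends on the conditioning of a chosen instrument. Here we determine the sample complexity up to universal constants, for arbitrary local dimensions and any number of time steps. For a qubit observed at $n+1$ times, learning the Kirkwood--Dirac or Margenau--Hill temporal state to trace-norm error $\varepsilon$ by quantum snapshotting takes $\Theta(49^n/\varepsilon^2)$ runs. One explicit instrument attains this rate, and no adaptive choice of instruments improves it. Keeping a probe qubit coherent during each run lowers the cost to $\Theta(16^n/\varepsilon^2)$, which is optimal among all quantum protocols. We also find the rate for every intermediate coherence time, for all Schatten norms at high accuracy, and for the doubled temporal state. Under a Markov promise, the optimal cost with separately measured runs falls to $\Theta(n4^n/\varepsilon^2)$ in trace norm and $\Theta(n^2/\varepsilon^2)$ in operator norm.
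\end{abstract}

\maketitle

\emph{Introduction.} ---
The number of experiments needed to learn an unknown quantum object is a basic measure of its complexity. For a $q$-dimensional state and trace-norm error $\varepsilon$, this number is $\Theta(q^2/\varepsilon^2)$ with collective measurements~\cite{OW,Haah} and $\Theta(q^3/\varepsilon^2)$ with adaptive single-copy measurements~\cite{CHLLS}. The corresponding rates for channels were settled recently~\cite{MeleBittel,ChenChannel,BGM}.

Much less is known about temporal states. These are operators on $\cH_{t_n}\otimes\cdots\otimes\cH_{t_0}$ whose expectation values are the multi-time correlators of a process~\cite{FJV,JK,JMK,JX}. They need not be positive or Hermitian, and an experimenter never holds a copy of one. They must be inferred from interventions that disturb the process.

Jia~\cite{Jia} formulated temporal state tomography (TST) and gave a protocol based on quantum snapshotting~\cite{Wang}: one applies an instrument at each time and postprocesses the outcome frequencies linearly. Theorem~2 of Ref.~\cite{Jia} states that
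\begin{equation}\label{eq:old}
N=O\!\left(\frac{\kappa_p^2M}{\varepsilon^2}\log\frac{M}{\delta}\right)
\end{equation}
runs give Schatten $p$-norm error $\varepsilon$ with failure probability $\delta$. Here $M$ counts the outcome trajectories and $\kappa_p$ is the $2\to p$ norm of the reconstruction map. That work leaves open which instruments are optimal and how far the bound can be sharpened. We answer both questions by computing the following quantity.

\begin{definition}[Sample complexity of TST]\label{def:N}
Fix a type of temporal state $\Upsilon$ and a class of protocols. We write $N_p(\varepsilon)$ for the least number of runs with which a protocol in the class outputs $\hat\Upsilon$ satisfying
\begin{equation}
\mathbb P\big[\|\hat\Upsilon-\Upsilon\|_p\le\varepsilon\big]\ge 2/3
\end{equation}
for every process.
\end{definition}

The value $2/3$ is inessential. Repeat a protocol $O(\log(1/\delta))$ times and select an estimate that lies within $2\varepsilon$ of more than half of the estimates. This gives error $3\varepsilon$ with failure probability $\delta$, and we call it \emph{amplification}. Replacing $\hat\Upsilon$ by a nearly closest valid temporal state also costs only a constant factor in the error.

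Our protocols use familiar components. Interferometric measurement of multi-time correlators is due to Ref.~\cite{Pedernales} and was applied to temporal states in Refs.~\cite{LieKwon,JMK}. One-sided operator insertions are simulated by instruments in Refs.~\cite{Buscemi,Mitarai,Wang}, and we read out with classical shadows~\cite{HKP}, which have a multi-time version~\cite{White}. The closest recent results concern individual quasiprobabilities or correlators. They include snapshotting estimates of Kirkwood--Dirac processes~\cite{Onggadinata}, variance optimization within a class of factorized estimators~\cite{YMDu}, and an exponential advantage of one probe qubit for correlators of a many-body unitary~\cite{Du}. To our knowledge, no matching bounds were known for the whole temporal state. The channel lower bounds do not supply them, since a Kirkwood--Dirac state determines only one block column of the Choi matrix of the process.

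\vspace{1em}
\emph{Multi-time processes and their temporal states.} ---
Let $n\ge1$ and $d_k=\dim\cH_{t_k}\ge2$. The last time plays a special role, so we set
\begin{equation}
q=d_n,\qquad b=d_0d_1\cdots d_{n-1},\qquad d=qb .
\end{equation}
A process consists of a state $\rho$ on $\cH_{t_0}\otimes E_0$ and channels $\cE_k$ from $\cH_{t_{k-1}}\otimes E_{k-1}$ to $\cH_{t_k}\otimes E_k$. The environments $E_k$ are arbitrary and inaccessible, and the process is \emph{Markov} if they are trivial. As in the worst-case comparison of Ref.~\cite{Jia}, we make no Markov promise unless we say so.

For product operators $A=\bigotimes_{k<n}A_k$ and $B=\bigotimes_{k<n}B_k$, define an operator on $\cH_{t_n}$ by
\begin{equation}
\Gamma(A,B)=\Tr_{E_n}\cE_n\big(A_{n-1}\cdots\cE_1(A_0\rho B_0^\dagger)\cdots B_{n-1}^\dagger\big),
\end{equation}
and extend it sesquilinearly. The left Kirkwood--Dirac (KD) state $\Upsilon$ is fixed by $\Tr[\Upsilon(A_n\otimes A)]=\Tr[A_n\Gamma(A,I)]$. The right KD state is $\Upsilon^\dagger$, and the Margenau--Hill (MH) state is $(\Upsilon+\Upsilon^\dagger)/2$. The doubled KD state $\Udbl$ acts on two copies of the temporal space and encodes the correlators $\Tr[A_n\Gamma(A,B^\dagger)B_n]$~\cite{JK,JMK}.

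The Weyl operators on $\mathbb C^m$ are $m^2$ Hilbert--Schmidt orthogonal unitaries, one of which is $I$. Let $W_w$ be the $b^2$ tensor products of Weyl operators on the first $n$ times, with $W_0=I$. Put
\begin{equation}
\Gamma_{ww'}=\Gamma(W_w,W_{w'}),\qquad
\Gamma=\sum_{w,w'}\Gamma_{ww'}\otimes\kb{w}{w'} .
\end{equation}
With $\mathbb S$ denoting the swap, orthogonality gives
\begin{align}
\Upsilon&=\frac1b\sum_w\Gamma_{w0}\otimes W_w^\dagger,\label{eq:KD}\\
\Udbl&=\frac1{b^2}\sum_{w,w'}\big[(\Gamma_{ww'}\otimes I)\mathbb S\big]\otimes W_w^\dagger\otimes W_{w'}.\label{eq:doubled}
\end{align}

We classify protocols by how long they keep quantum information. Divide $t_0,\dots,t_{n-1}$ into $L$ nonempty consecutive \emph{windows}, and attach $t_n$ to the last one. A \emph{windowed protocol} performs its runs one after another. Inside a window it may use arbitrary ancillas and operations, but at the end of each window it keeps only a classical record. Every operation may depend on the entire earlier record.

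The case $L=n$ contains all snapshotting schemes, including adaptive ones. The case $L=1$ consists of all protocols that measure each run separately. A \emph{coherent protocol} has no restriction, and may interleave its runs and process them jointly.

Let $b_j$ be the product of the dimensions $d_k$, $k<n$, in window $j$. The cost of TST will be governed by
\begin{equation}\label{eq:gamma}
\gamma=\prod_{j=1}^L(2b_j^2-1)=\sum_w2^{|w|},
\end{equation}
where we split $w=(w_1,\dots,w_L)$ by windows and $|w|$ counts the windows with $w_j\ne0$.

\vspace{1em}
\emph{Optimal quantum snapshotting.} ---
At $t_n$ we measure a finite weighted projective $3$-design. Such a design exists in every dimension by Carath\'eodory's theorem, and for a qubit the six Pauli eigenstates will do. An outcome $\phi$ defines $\Phi=(q+1)\kb{\phi}{\phi}-I$. The mean of $\Phi$ is the measured state, and
\begin{equation}\label{eq:shadow}
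\begin{gathered}
\|\Phi\|_2^2=q^2+q-1,\qquad \Phi^2=(q-1)\Phi+qI,\\
\E|\Tr(\Phi F)|^2\le4\|F\|_2^2\quad\text{for all }F.
\end{gathered}
\end{equation}
The inequality holds with constant $3$ for traceless Hermitian $F$~\cite{HKP}. The general case follows by separating the trace and the Hermitian and anti-Hermitian parts.

A run proceeds as follows. Draw $w$ with probability $2^{|w|}/\gamma$, which is a product distribution over windows. If $w_j=0$, do nothing in window $j$ and set $z_j=1$. Otherwise prepare a probe qubit in $|+\rangle$ and let it control the factors of $W_{w_j}$ at their respective times. Then measure the probe in the $X$ or $Y$ basis, chosen uniformly. The four outcomes can be labeled so that the window acts with the Kraus operator
\begin{equation}\label{eq:kraus}
K_{z_j}=\frac{I+z_jW_{w_j}}{\sqrt8},\qquad z_j\in\{\pm1,\pm i\}.
\end{equation}
After the final measurement, record the snapshot
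\begin{equation}\label{eq:snapshot}
Y=\frac{\gamma}{b}\,\bar z_1\cdots\bar z_L\;\Phi\otimes W_w^\dagger .
\end{equation}
For $L=n$ this is snapshotting with a fixed instrument of $4d_k^2-3$ outcomes at each $t_k$, $k<n$. No quantum information is carried from one time to the next.

\begin{theorem}\label{thm:snap}
For every process, the average $\hat\Upsilon$ of $N$ snapshots is an unbiased estimator of $\Upsilon$, and
\begin{equation}\label{eq:frob}
\E\|\hat\Upsilon-\Upsilon\|_2^2=\frac1N\Big[(q^2+q-1)\frac{\gamma^2}{b}-\|\Upsilon\|_2^2\Big].
\end{equation}
If $N\ge q\log^4d$, then for a universal constant $C$,
\begin{equation}\label{eq:op}
\E\|\hat\Upsilon-\Upsilon\|_\infty\le C\,\frac{\gamma}{b}\sqrt{\frac qN}.
\end{equation}
\end{theorem}

\begin{proof}
Summing over the fourth roots of unity gives $\sum_z\bar zK_z(\bullet)K_z^\dagger=\frac12W_{w_j}(\bullet)$. Hence $\E[\bar z_1\cdots\bar z_L\Phi\mid w]=2^{-|w|}\Gamma_{w0}$. The factor $2^{-|w|}$ cancels the sampling weight, so $\E Y=\Upsilon$ by Eq.~\eqref{eq:KD}. Every snapshot has $\|Y\|_2^2=(q^2+q-1)\gamma^2/b$, which gives Eq.~\eqref{eq:frob}. Equation~\eqref{eq:op} is proved in Appendix~\ref{app:upper}.
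\end{proof}

\vspace{1em}
\emph{Tight sample complexity.} ---
Our main result is that this protocol is optimal for every division into windows.

\begin{theorem}[Sample complexity of TST]\label{thm:main}
There is a universal $c>0$ with the following property. Let the target be the left KD, right KD or MH temporal state, let $p\in[1,\infty]$, and suppose that $\eta:=\varepsilon d^{1-1/p}\le c$.

(a) For windowed protocols with any given windows,
\begin{equation}\label{eq:main}
N_p(\varepsilon)=\Theta\!\left(\frac{q^3\gamma^2}{\eta^2}\right).
\end{equation}

(b) For coherent protocols, $N_p(\varepsilon)=\Omega(q^2b^4/\eta^2)$, and this is attained for $p\le2$.

The implied constants do not depend on $n$, $p$, the dimensions or the windows.
\end{theorem}

In trace norm $\eta=\varepsilon$, so the theorem covers every accuracy below a universal constant. The upper bounds remain valid for all $\varepsilon\in(0,1)$, with an additive $q\log^4d$ when $p>2$.

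Equation~\eqref{eq:main} gives the price of losing coherence. Cutting one window in two multiplies $\gamma^2$ by a factor between $(49/31)^2$ and $4$, so snapshotting is exponentially more expensive in $n$ than a protocol with one persistent probe qubit. Further quantum memory gains at most a factor $O(q)$, because $\gamma<2b^2$ when $L=1$.

To compare with Eq.~\eqref{eq:old}, note that empirical frequencies have mean squared $\ell_2$ error at most $1/N$. The linear estimator of Ref.~\cite{Jia} therefore needs only $O(\kappa_p^2/\varepsilon^2)$ runs, a standard fact quoted there for process tensors. Our lower bound then forces $\kappa_p^2=\Omega(q^3\gamma^2d^{2/p-2})$, with $L=n$, for every choice of instruments. Thus Eq.~\eqref{eq:old} always exceeds the optimal snapshotting rate by a factor $\Omega(M\log M)$. Instruments that span all superoperators, as used in Ref.~\cite{Jia}, have $M\ge q^2b^4$.

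The lower bound rests on one identity. On the label space of a window, define
\begin{equation}\label{eq:Z}
Z_u=2\kb{u}{0}-\delta_{u0}I .
\end{equation}
For any unit vector $\psi$, the numbers $\langle\psi|Z_u|\psi\rangle$ form a row of the reflection $2\kb{\psi}{\psi}-I$. Consequently
\begin{equation}
\sum_u|\langle\psi|Z_u|\psi\rangle|^2=1 .
\end{equation}
We perturb a completely depolarizing process along tensor products of the $Z_u$. The identity bounds the total Fisher information of a run with no loss per window, while the perturbation labeled $w$ moves $\Upsilon$ by an amount proportional to $2^{|w|}$. These weights sum to $\gamma$. Appendix~\ref{app:lower} gives the full proof.

The same method applies to the doubled state (Appendix~\ref{app:doubled}).

\begin{theorem}[Doubled temporal state]\label{thm:doubled}
Let the target be $\Udbl$, let $p\in[1,2]$, and suppose that $\eta:=\varepsilon d^{2-2/p}\le c$. For windowed protocols,
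\begin{equation}
N_p(\varepsilon)=\Theta\!\left(\frac{q^5b^4\mu}{\eta^2}\right),\quad
\mu=\prod_{j=1}^L(b_j^4+b_j^2-1),
\end{equation}
with universal constants.
\end{theorem}

\begin{table}[t]
\caption{Runs needed for a qubit at $n+1$ times and trace-norm error $\varepsilon$, in units of $\varepsilon^{-2}$. The target is the KD state unless stated otherwise.}
\label{tab:rates}
\begin{ruledtabular}
\begin{tabular}{ll}
Setting & Runs\\ \hline
Value of Eq.~\eqref{eq:old}, spanning instruments & $\Omega(n\,784^n)$\\
Snapshotting & $\Theta(49^n)$\\
Windows of $\ell$ steps & $\Theta\big((2\cdot4^\ell-1)^{2n/\ell}\big)$\\
One persistent probe qubit & $\Theta(16^n)$\\
Coherent protocols & $\Theta(16^n)$\\
Doubled state, snapshotting & $\Theta(304^n)$\\
Doubled state, $L=1$ & $\Theta(256^n)$\\
Markov promise, any windows & $\Theta(n\,4^n)$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\vspace{1em}
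\emph{Tomography under a Markov promise.} ---
The temporal state of a Markov process is a product of $n+1$ local operators~\cite{JMK}. Estimating these factors and multiplying them is far cheaper than linear reconstruction, and it is optimal (Appendix~\ref{app:markov}).

\begin{theorem}[Markov processes]\label{thm:markov}
Let $d_k=q$ for all $k$, and restrict Definition~\ref{def:N} to Markov processes. Let the target be the left or right KD state, let $p\in[1,\infty]$, and let $\varepsilon\le c_q$. For windowed protocols with any given windows,
\begin{equation}
N_p(\varepsilon)=\Theta_q\!\left(\frac{n\min\{p,n\}\,d^{2/p}}{\varepsilon^2}\right),
\end{equation}
where $c_q>0$ and the implied constants depend only on $q$. A fixed measure-and-prepare instrument attains this rate.
\end{theorem}

In operator norm the cost is $\Theta_q(n^2/\varepsilon^2)$, whereas Eq.~\eqref{eq:old} is exponential in $n$.

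\vspace{1em}
\emph{Examples.} ---
Table~\ref{tab:rates} lists the rates for a qubit. Our snapshotting instrument then has $13$ outcomes. With probability $1/7$ it does nothing. Otherwise it picks one of the three Pauli operators uniformly and applies Eq.~\eqref{eq:kraus}. The gain is visible already for short processes, as Eq.~\eqref{eq:frob} shows at $N=10^4$.

(i) For two times, the Frobenius root mean squared error is at most $0.111$ for every process. The simulations in Ref.~\cite{Jia} give about $0.20$.

(ii) For three times it is at most $0.548$, against about $1.85$ in Ref.~\cite{Jia}. This saves a factor of $11$ in runs.

(iii) For three times with the probe kept coherent from $t_0$ to $t_1$, we have $\gamma=31$ and the error is at most $0.347$.

\vspace{1em}
\emph{Conclusion and discussion.} ---
We have found the sample complexity of TST as a function of the coherence time of the probe, together with instruments that attain it. For the single-space KD and MH states, one probe qubit is all the quantum memory that an optimal windowed protocol needs.

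Some regimes remain open. For $p>1$, the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:doubled} require the error to be small compared with the $p$-norm of the maximally mixed state, and we do not know the rate at coarser accuracy. We have not determined the dependence on $q$ in Theorem~\ref{thm:markov}, or the coherent rates in Theorems~\ref{thm:doubled} and~\ref{thm:markov}. Finally, our hard non-Markov processes have large environments. It would be useful to know how the cost grows with the environment dimension between Theorems~\ref{thm:markov} and~\ref{thm:main}.

\onecolumngrid
\appendix

\section{Proof of the upper bounds in Theorems~\ref{thm:snap} and~\ref{thm:main}}
\label{app:upper}

Throughout the appendices, $C$ and $c$ are positive universal constants that may change from line to line. We use the following known inequality.

\begin{lemma}[Refs.~\cite{BBvH,BvH}]\label{lem:conc}
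Let $X$ be a sum of independent centered $m\times m$ random matrices, $m\ge2$, each of operator norm at most $R$. Put
\[
\sigma^2=\max\{\|\E X^\dagger X\|_\infty,\|\E XX^\dagger\|_\infty\},\qquad
\nu^2=\sup_{\|F\|_2=1}\E|\Tr(XF)|^2 .
\]
Then $\E\|X\|_\infty\le C(\sigma+\nu\log^{3/2}m+R\log^2m)$. If $X$ is instead a centered matrix with jointly Gaussian entries, the bound holds without the last term.
\end{lemma}

For Hermitian $X$, Sec.~2.3 of Ref.~\cite{BvH} gives the bound $2\sigma+C(\nu^{1/2}\sigma^{1/2}\log^{3/4}m+R^{1/3}\sigma^{2/3}\log^{2/3}m+R\log m)$. Corollary~2.2 of Ref.~\cite{BBvH} gives the Gaussian case, without the terms in $R$. The form above follows by Hermitian dilation and Young's inequality.

\medskip
\textbf{Proof of Eq.~\eqref{eq:op}.}
Apply Lemma~\ref{lem:conc} to $X=\hat\Upsilon-\Upsilon$, and set $\sigma_0^2=2q\gamma^2/(b^2N)$. We have $Y^\dagger Y=YY^\dagger=(\gamma/b)^2\Phi^2\otimes I$. Since $\E\Phi$ is a state, Eq.~\eqref{eq:shadow} gives $\E\Phi^2\le(2q-1)I$, so $\sigma\le\sigma_0$. Since $\|Y\|_\infty=q\gamma/b$, we may take $R=2q\gamma/(bN)=\sigma_0\sqrt{2q/N}$.

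Any $F$ with $\|F\|_2=1$ can be written as $b^{-1/2}\sum_wF_w\otimes W_w$ with $\sum_w\|F_w\|_2^2=1$. Then $|\Tr(YF)|^2=(\gamma^2/b)|\Tr(\Phi F_w)|^2$. Each $w$ has probability at most $2^L/\gamma$, so Eq.~\eqref{eq:shadow} gives
\begin{equation}
\nu^2\le\frac{4\cdot2^L\gamma}{bN}=\sigma_0^2\,\frac2q\prod_j\frac{2b_j}{2b_j^2-1}\le\frac{2\sigma_0^2}{\sqrt d}.
\end{equation}
The last step uses $2t/(2t^2-1)\le t^{-1/2}$ for $t\ge2$. When $N\ge q\log^4d$, all three terms in Lemma~\ref{lem:conc} are $O(\sigma_0)$. \qed

\medskip
\textbf{Upper bound in Theorem~\ref{thm:main}(a).}
Use $\|X\|_p\le d^{1/p-1/2}\|X\|_2$ for $p\le2$ and $\|X\|_p\le d^{1/p}\|X\|_\infty$ for $p>2$. In both cases Theorem~\ref{thm:snap} gives $\E\|\hat\Upsilon-\Upsilon\|_p\le Cd^{1/p}(\gamma/b)\sqrt{q/N}$. This is at most $\varepsilon/3$ for some $N=O(q^3\gamma^2/\eta^2)$, and Markov's inequality applies. The condition $N\ge q\log^4d$ costs nothing when $\eta\le1$, because $q^3\gamma^2\ge qd^2$. Taking the adjoint or the Hermitian part does not increase the error, which covers the right KD and MH states. \qed

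\medskip
\textbf{Upper bound in Theorem~\ref{thm:main}(b).}
For each $w$, perform $r$ runs in which one probe qubit, prepared in $|+\rangle$, controls all of $W_w$. Keep the probe and the final system. This produces $r$ copies of a $2q$-dimensional state whose off-diagonal block is $\Gamma_{w0}/2$. O'Donnell and Wright~\cite{OW} showed that a collective measurement on $r$ copies of an $m$-dimensional state achieves mean squared Frobenius error at most $(4m-3)/r$. Each $\Gamma_{w0}$ is thus estimated with mean squared error at most $32q/r$. Equation~\eqref{eq:KD} gives $\E\|\hat\Upsilon-\Upsilon\|_2^2\le32d/r$, and so $\E\|\hat\Upsilon-\Upsilon\|_p^2\le32d^{2/p}/r$ for $p\le2$. Hence $r=O(d^2/\eta^2)$ suffices, and $N=b^2r=O(q^2b^4/\eta^2)$. \qed

\section{Proof of the lower bounds in Theorem~\ref{thm:main}}
\label{app:lower}

Bounds on the trace of the Fisher information go back to Gill and Massar~\cite{GM}, and Refs.~\cite{Keskin,Nayak} recently used them for adaptive state tomography. Perturbations of the depolarizing channel are used in Ref.~\cite{BGM}. We follow this general strategy. The choice of perturbations and of an anisotropic prior is what produces the exact factor $\gamma$.

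\subsection{A family of processes}

\begin{lemma}\label{lem:family}
Every $\Gamma\ge0$ on $\cH_{t_n}\otimes\mathbb C^{b^2}$ with $\Tr_{t_n}\Gamma=I$ is the matrix of a process. These processes can be chosen with the following two properties.

(i) A run can be simulated by one call to the channel $\Lambda:\kb{w}{w'}\mapsto\Gamma_{ww'}$.

(ii) In a windowed protocol, given the earlier record, each outcome of a run has probability $\Tr(T\Gamma)$, where $T=T_L\otimes\cdots\otimes T_1$ does not depend on $\Gamma$ and all $T_j\ge0$. Here $T_j$ acts on the label space $\mathbb C^{b_j^2}$ for $j<L$, and $T_L$ acts on $\cH_{t_n}\otimes\mathbb C^{b_L^2}$.
\end{lemma}

\begin{proof}
By Choi's theorem $\Lambda$ is a channel. At each $t_k$ with $k<n$, the environment supplies one half of a fresh maximally entangled pair. It stores the other half, together with the system that the experimenter returns. Let $|\Omega\rangle$ be the product of the $n$ pairs, and identify the orthonormal basis $(W_w\otimes I)|\Omega\rangle$ of the stored systems with $|w\rangle$. At $t_n$ the environment applies $\Lambda$ to the stored systems and supplies the output. Then $\Gamma(W_w,W_{w'})=\Lambda(\kb{w}{w'})$, as required, and (i) is immediate.

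For (ii), fix the outcomes of all windows in the run. This also fixes all adaptive choices. Window $j<L$ acts only on its own pairs and passes on no quantum system, so it leaves its stored systems in an unnormalized state $T_j^{\mathsf T}$, in tensor product with everything else. The last window prepares a state of its stored systems and an ancilla, and then measures the ancilla together with $\cH_{t_n}$. Contracting over the ancilla gives a positive operator $T_L$.
\end{proof}

Given operators $G_i$ with $\Tr_{t_n}G_i=0$ and a complex vector $x$, define
\begin{equation}
\Delta_x=\sum_ix_iG_i,\qquad \Gamma_x=\frac1q\big(I+\Delta_x+\Delta_x^\dagger\big),\qquad
\cC=\{x:\|\Delta_x\|_\infty\le1/4\}.
\end{equation}
For $x\in\cC$ we have $\Gamma_x\ge I/(2q)$ and $\Tr_{t_n}\Gamma_x=I$, so Lemma~\ref{lem:family} applies. Let $P_x(y)$ be the distribution of the full record of a protocol. Its support is the same for all $x\in\cC$. Set
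\begin{equation}
\cF=\sup_{x\in\cC}\sum_y\frac{\|\nabla P_x(y)\|^2}{P_x(y)},
\end{equation}
where the gradient is taken in the real and imaginary parts of $x$. For continuous outcomes the sums are read as integrals.

\subsection{From Fisher information to trace-norm error}

For an $m\times m$ matrix $A$, write $|A|_p=m^{-1/p}\|A\|_p$. If $A$ is a linear combination of fixed matrices with independent circular complex Gaussian coefficients, Wick's formula gives
\begin{equation}\label{eq:wick}
\E\Tr(A^\dagger A)^2=\Tr(\E A^\dagger A)^2+\Tr(\E AA^\dagger)^2 .
\end{equation}

\begin{lemma}\label{lem:bayes}
Let $U_i$ be Hilbert--Schmidt orthogonal unitaries, let $a_i>0$ and $s>0$, and put
\[
S=\sum_ia_i,\qquad A_x=\sum_ia_ix_iU_i,\qquad H_x=(A_x+A_x^\dagger)/2 .
\]
Let the $x_i$ be independent centered circular Gaussians with $\E|x_i|^2=s^2/(Sa_i)$, and assume $\E\|\Delta_x\|_\infty\le2^{-14}$. Suppose that for every fixed $x\in\cC$ a protocol returns $\hat H$ with $|\hat H-H_x|_1\le s/100$, except with probability $2^{-12}$. Then $\cF>S^2/s^2$.
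\end{lemma}

\begin{proof}
Assume $\cF\le S^2/s^2$. Let $\Pi$ be the Euclidean projection onto the closed convex set $\cC$. Draw $x$ from the prior and draw $y$ with probability $f_y(x)=P_{\Pi x}(y)$. Since $\Pi$ is $1$-Lipschitz, each $f_y$ is bounded and Lipschitz, and $\sum_y\|\nabla f_y\|^2/f_y\le\cF$ almost everywhere.

Let $\xi$ be the real or imaginary part of $x_i$, which has variance $\tau_i=s^2/(2Sa_i)$. Gaussian integration by parts gives $\E[\xi f_y]=\tau_i\E[\partial_\xi f_y]$. By the Cauchy--Schwarz inequality,
\[
\E\big(\E[\xi\mid y]\big)^2=\tau_i^2\sum_y\frac{(\E\,\partial_\xi f_y)^2}{\E f_y}\le\tau_i^2\,\E\sum_y\frac{(\partial_\xi f_y)^2}{f_y}.
\]
Multiply by $a_i^2$ and sum over all real coordinates. The product $a_i\tau_i$ does not depend on $i$, and the $U_i$ are orthogonal, so
\begin{equation}\label{eq:postmean}
\E\big|\E[H_x\mid y]\big|_2^2\le\E\big|\E[A_x\mid y]\big|_2^2\le\frac{s^4\cF}{4S^2}\le\frac{s^2}4 .
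\end{equation}

Next, $\E A_x^\dagger A_x=\E A_xA_x^\dagger=s^2I$ and $\E A_x^2=0$. Thus $\E|H_x|_2^2=s^2/2$, and Eq.~\eqref{eq:wick} gives $\E|H_x|_4^4\le\E|A_x|_4^4=2s^4$. Given $y$, draw an independent sample $x'$ from the posterior, and set $B=H_x-H_{x'}$. The pairs $(x,y)$ and $(x',y)$ have the same law. Since $\E|B|_2^2=2\E|H_x|_2^2-2\E|\E[H_x\mid y]|_2^2$, we obtain
\[
s^2/2\le\E|B|_2^2\le s^2,\qquad \E|B|_4^4\le32s^4 .
\]
H\"older's inequality, applied to a uniformly chosen singular value of $B$, gives
\[
\E|B|_1\ge\frac{(\E|B|_2^2)^{3/2}}{(\E|B|_4^4)^{1/2}}\ge\frac{s}{16}.
\]

On the other hand, $\mathbb P[x\notin\cC]\le2^{-12}$ by Markov's inequality. Outside an event of probability at most $2^{-10}$, both $H_x$ and $H_{x'}$ therefore lie within $s/100$ of $\hat H(y)$. On the exceptional event we use $|B|_1\le|B|_2$ and the Cauchy--Schwarz inequality. This gives $\E|B|_1\le s/50+s/32<s/16$, a contradiction.
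\end{proof}

\begin{lemma}\label{lem:fisher}
Suppose that $\sum_i|\Tr(TG_i)|^2\le5q(\Tr T)^2$ for every $T$ of the form in Lemma~\ref{lem:family}(ii). Then every windowed protocol with $N$ runs has $\cF\le80qN$.
\end{lemma}

\begin{proof}
Given the earlier record, an outcome of one run has probability $P=\Tr(T\Gamma_x)\ge\Tr T/(2q)$. Hence
\[
\|\nabla P\|^2=\frac4{q^2}\sum_i|\Tr(TG_i)|^2\le80qP^2 .
\]
Dividing by $P$ and summing over outcomes bounds the conditional Fisher trace of a run by $80q$. The scores of successive runs are martingale differences, so these contributions add.
\end{proof}

\subsection{The hard perturbations}

Let $V_v$ be the Weyl operators on $\cH_{t_n}$, with $V_0=I$, and let $Z_w=\bigotimes_jZ_{w_j}$ with $Z_u$ as in Eq.~\eqref{eq:Z}. The index $i=(v,w)$ ranges over $v\ne0$ and $w\ne0$. Take
\begin{equation}\label{eq:hard}
G_i=V_v\otimes Z_w,\qquad U_i=V_v\otimes W_w^\dagger,\qquad a_i=2^{|w|},\qquad S=(q^2-1)(\gamma-1).
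\end{equation}
For $w\ne0$ we have $Z_w|0\rangle=2^{|w|}|w\rangle$ and $Z_w^\dagger|0\rangle=0$. By Eq.~\eqref{eq:KD}, the left KD state of $\Gamma_x$ is $(I+A_x)/d$, and its MH state is $(I+H_x)/d$.

\begin{lemma}\label{lem:hard}
The family~\eqref{eq:hard} satisfies the hypothesis of Lemma~\ref{lem:fisher}. Under the prior of Lemma~\ref{lem:bayes}, it also satisfies $\E\|\Delta_x\|_\infty\le Cs$.
\end{lemma}

\begin{proof}
After adding the nonnegative terms with $v=0$ or $w=0$, the sum $\sum_i|\Tr(TG_i)|^2$ factorizes over windows. For $j<L$ we have $\Tr(T_jZ_u)=\langle0|\,2T_j-(\Tr T_j)I\,|u\rangle$. Positivity gives $\|2T_j-(\Tr T_j)I\|_\infty\le\Tr T_j$, so
\[
\sum_u|\Tr(T_jZ_u)|^2\le(\Tr T_j)^2 .
\]
For the last window, let $\Tr_2$ be the trace over its label space. Then
\[
\sum_{v,u}\big|\Tr[T_L(V_v\otimes Z_u)]\big|^2=q\sum_u\big\|\Tr_2[T_L(I\otimes Z_u)]\big\|_2^2\le5q(\Tr T_L)^2 .
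\]
Indeed, the operators with $u\ne0$ are twice distinct blocks of $T_L$, and contribute at most $4\|T_L\|_2^2\le4(\Tr T_L)^2$ to the sum. The term $u=0$ is at most $(\Tr T_L)^2$ because $Z_0$ is unitary. This proves the first claim.

For the second claim, adding the term $w=0$ gives
\begin{align*}
\E\Delta_x^\dagger\Delta_x&\le\frac{s^2}{\gamma-1}\,I\otimes\bigotimes_j\big[I+2(b_j^2-1)\kb00\big],\\
\E\Delta_x\Delta_x^\dagger&\le\frac{s^2}{\gamma-1}\,I\otimes\bigotimes_j\big[3I-2\kb00\big].
\end{align*}
Both operators have norm at most $s^2\gamma/(\gamma-1)\le2s^2$. We distinguish two cases.

Suppose $q\le\sqrt b$. Equation~\eqref{eq:wick} gives $\E\|\Delta_x^\dagger\Delta_x-\E\Delta_x^\dagger\Delta_x\|_2^2=\|\E\Delta_x\Delta_x^\dagger\|_2^2$. Therefore
\[
\E\|\Delta_x\|_\infty^2\le2s^2+\|\E\Delta_x\Delta_x^\dagger\|_2\le2s^2+\frac{s^2}{\gamma-1}\Big[q\prod_j(9b_j^2-8)\Big]^{1/2}\le4s^2,
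\]
where we used $(9t^2-8)\sqrt t\le(2t^2-1)^2$ for integers $t\ge2$.

Suppose $q>\sqrt b$. The $G_i$ are orthogonal and satisfy $\|G_i\|_2^2\le qb^2a_i$. Also $S\ge q^2b^2/2$. The Gaussian matrix $\Delta_x$ therefore has $\sigma^2\le2s^2$ and $\nu^2=\max_i\E|x_i|^2\|G_i\|_2^2\le2s^2/q$. Its size is $qb^2<q^5$, so Lemma~\ref{lem:conc} gives $\E\|\Delta_x\|_\infty\le Cs(1+q^{-1/2}\log^{3/2}q)\le Cs$.
\end{proof}

The next lemma handles coherent protocols. The cancellation of cross terms in its proof is the one familiar from channel metrology~\cite{FI,DM}.

\begin{lemma}\label{lem:coherent}
For the family~\eqref{eq:hard} with $L=1$, every coherent protocol with $N$ runs has $\cF\le64q^2N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:family}(i), the protocol is a circuit with $N$ calls to $\Lambda$. Hence $P_x(y)=\Tr(T_y\Gamma_x^{\otimes N})$ for operators $T_y\ge0$ that do not depend on $x$~\cite{CDP}. Put
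\[
D_i=\frac1q\sum_{\ell=1}^N\Gamma_x^{\otimes(\ell-1)}\otimes G_i\otimes\Gamma_x^{\otimes(N-\ell)} .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_y\frac{\|\nabla P_x(y)\|^2}{P_x(y)}=4\sum_{y,i}\frac{|\Tr(T_yD_i)|^2}{P_x(y)}\le4\sum_{y,i}\Tr\big[T_yD_i(\Gamma_x^{-1})^{\otimes N}D_i^\dagger\big].
\]
Expand the right side over the positions $\ell$ and $\ell'$ of $G_i$ and $G_i^\dagger$.

A term with $\ell\ne\ell'$ has $G_i/q$ in slot $\ell$, $G_i^\dagger/q$ in slot $\ell'$, and $\Gamma_x$ elsewhere. Summed over $y$, it is the trace of the output of the circuit when these two calls are replaced by the maps with those Choi matrices. The later of the two maps has traceless output, since $\Tr_{t_n}G_i=0$. Everything after it preserves the trace, so the term vanishes.

For $\ell=\ell'$, recall that $G_i=2V_v\otimes\kb w0$ when $L=1$. After summing over $i$, slot $\ell$ contains
\[
\frac1{q^2}\sum_iG_i\Gamma_x^{-1}G_i^\dagger\le\frac2q\sum_iG_iG_i^\dagger\le8qI\le16q^2\Gamma_x .
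\]
Since $T_y\ge0$ and $\sum_yP_x(y)=1$, each of these $N$ terms is at most $16q^2$.
\end{proof}

\textbf{Proof of the lower bounds in Theorem~\ref{thm:main}.}
Consider a protocol with $N$ runs and $p$-norm error $\varepsilon$ for any of the three targets. Taking the Hermitian part and using $\|\cdot\|_1\le d^{1-1/p}\|\cdot\|_p$, we obtain an estimate of the MH state with trace-norm error $\eta$. Amplification gives a protocol in the same class with $CN$ runs, error $3\eta$ and failure probability $2^{-12}$.

On the family~\eqref{eq:hard} the MH state is $(I+H_x)/d$, so this protocol returns $\hat H$ with $|\hat H-H_x|_1\le3\eta$. Set $s=300\eta$. For $\eta\le c$, Lemma~\ref{lem:hard} gives $\E\|\Delta_x\|_\infty\le2^{-14}$. Lemma~\ref{lem:bayes} then yields
\[
\cF>S^2/s^2\ge c\,q^4\gamma^2/\eta^2 .
\]
For windowed protocols, Lemmas~\ref{lem:fisher} and~\ref{lem:hard} give $\cF\le CqN$, which proves (a). For coherent protocols take $L=1$, so that $\gamma\ge b^2$. Lemma~\ref{lem:coherent} gives $\cF\le Cq^2N$, which proves (b). \qed

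\section{Proof of Theorem~\ref{thm:doubled}}
\label{app:doubled}

Write $Q_j=b_j^2$. The factor $Q_j^2+Q_j-1$ is the variance constant of tight informationally complete measurements~\cite{Scott}. Products of such factors also govern state tomography with single-qubit measurements~\cite{Acharya}.

\medskip
\textbf{Upper bound.}
We prepare the superdensity operator of Ref.~\cite{Cotler}. In window $j$, a $Q_j$-dimensional register in uniform superposition controls the operators $W_{w_j}$. If left unmeasured, the registers and the final system would end in the state $\Gamma/b^2$. We measure each register with a design at the end of its window, which commutes with all later steps.

The tensor product of the $L+1$ resulting shadows is an unbiased estimator of $\Gamma/b^2$, with squared Frobenius norm $(q^2+q-1)\mu$. The linear map $\Gamma\mapsto\Udbl$ in Eq.~\eqref{eq:doubled} multiplies squared Frobenius norms by $q/b^2$. The mean squared Frobenius error for $\Udbl$ is thus at most $2q^3b^2\mu/N$. In dimension $d^2$ we have $\|\cdot\|_p\le d^{2/p-1}\|\cdot\|_2$ for $p\le2$, so $N=O(q^5b^4\mu/\eta^2)$ suffices.

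\medskip
\textbf{Lower bound.}
For window $j$, define a linear map by $\cR_j(\kb{u}{u'})=(W_u^\dagger\otimes W_{u'})\mathbb S/b_j$. It sends one orthonormal basis to another and commutes with the adjoint. It is unital because $\sum_uW_u^\dagger\otimes W_u=b_j\mathbb S$. Let $\cR=\mathrm{id}\otimes\bigotimes_j\cR_j$.

Multiply $\Udbl$ on the right by the swap of the two temporal spaces, and trace out the second copy of $\cH_{t_n}$. This operation does not increase the trace norm. By Eq.~\eqref{eq:doubled}, its result is $(q/b)\cR(\Gamma)$.

Let $U_i=V_v\otimes\bigotimes_jU^{(j)}$, where $v\ne0$ and $U^{(j)}$ ranges over the Weyl operators in dimension $Q_j$. Give $U^{(j)}$ the weight
\[
a(U^{(j)})=\begin{cases}\alpha_j:=[Q_j(Q_j^2+Q_j-1)]^{-1/2},&U^{(j)}=I,\\ \beta_j:=(Q_j+1)\alpha_j,&U^{(j)}\ne I.\end{cases}
\]
These weights satisfy $\alpha_j^2+(Q_j-1)\beta_j^2=1$ and $\alpha_j+(Q_j^2-1)\beta_j=1/\alpha_j$. Set $a_i=\prod_ja(U^{(j)})$ and $G_i=a_i\cR^{-1}(U_i)$. Then $\Tr_{t_n}G_i=0$ and
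\[
S=(q^2-1)b\sqrt\mu,\qquad \cR(\Delta_x)=A_x,\qquad \frac qb\cR(\Gamma_x)=\frac{I+2H_x}{b}.
\]

We check the hypothesis of Lemma~\ref{lem:fisher}. For $j<L$ and $t=\Tr T_j$, Parseval's identity gives
\[
\sum_Ua(U)^2\big|\Tr[T_j\cR_j^{-1}(U)]\big|^2=\alpha_j^2t^2+\beta_j^2\big(Q_j\|T_j\|_2^2-t^2\big)\le t^2 .
\]
For the last window, the corresponding sum over $v$ and $U$ is at most
\[
q\alpha_L^2\|\Tr_2T_L\|_2^2+qQ_L\beta_L^2\|T_L\|_2^2\le q(1+\beta_L^2)(\Tr T_L)^2\le2q(\Tr T_L)^2 .
\]

A protocol with $N$ runs and $p$-norm error $\varepsilon$ has trace-norm error $\eta$. Since $H_x$ has size $qb^2$, amplification yields $|\hat H-H_x|_1\le3\eta/(2d)$ with $CN$ runs and failure probability $2^{-12}$. Set $s=150\eta/d$. For $\eta\le c$,
\[
\E\|\Delta_x\|_\infty\le(\E\|A_x\|_2^2)^{1/2}=\sqrt q\,bs\le150\eta\le2^{-14}.
\]
Lemmas~\ref{lem:bayes} and~\ref{lem:fisher} give $CqN\ge S^2/s^2$, that is, $N=\Omega(q^5b^4\mu/\eta^2)$. \qed

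\section{Proof of Theorem~\ref{thm:markov}}
\label{app:markov}

We need the following special case of Theorem~5.1 of Ref.~\cite{HNTW}.

\begin{lemma}[Ref.~\cite{HNTW}]\label{lem:product}
Let $X_0,\dots,X_n$ be independent $d\times d$ random matrices with $\|\E X_k\|_\infty\le1$ and $\sum_k\E\|X_k-\E X_k\|_\infty^2\le\lambda$. For $2\le r<\infty$,
\[
\E\big\|X_n\cdots X_0-\E[X_n\cdots X_0]\big\|_r^2\le\big(e^{(r-1)\lambda}-1\big)d^{2/r}.
\]
\end{lemma}

\textbf{Upper bound.}
Let $J_k=(\cE_k\otimes\mathrm{id})(\mathbb S)$, acting on $\cH_{t_k}\otimes\cH_{t_{k-1}}$. Since $\Tr_{t_{k-1}}[J_k(I\otimes F)]=\cE_k(F)$, the right KD state is $\Upsilon^\dagger=J_n\cdots J_1\rho$, with identity factors omitted. We also have $J_k=(\mathrm{id}\otimes\cE_k^*)(\mathbb S)$. The adjoint map $\cE_k^*$ is unital and completely positive, so $\|J_k\|_\infty\le1$.

At each time $t_k$, measure the design and record the shadow $\Phi_k$. For $k<n$, send on a pure state $\psi_k$ drawn independently from the design. The design property gives $\E\big[\psi\otimes q((q+1)\psi-I)\big]=\mathbb S$. Hence $q\,\Phi_k\otimes((q+1)\psi_{k-1}-I)$ is an unbiased estimator of $J_k$, with squared Frobenius norm at most $2q^6$ on its two time slots. Let $X_k$ be its average over $N$ runs, and let $X_0$ be the average of $\Phi_0$. For a Markov process these matrices are independent, and Lemma~\ref{lem:product} applies with $\lambda=2(n+1)q^6/N$.

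Take $r=\max\{2,\min\{p,n+1\}\}$. Then $\|\cdot\|_p\le q\,d^{1/p-1/r}\|\cdot\|_r$. For $p\le r$ this follows from H\"older's inequality, and for $p>r$ it follows from $d^{1/r}=q$. Thus
\[
\E\|X_n\cdots X_0-\Upsilon^\dagger\|_p^2\le q^2d^{2/p}\big(e^{2r(n+1)q^6/N}-1\big).
\]
This is at most $\varepsilon^2/3$ for some $N=O_q(n\min\{p,n\}d^{2/p}/\varepsilon^2)$, and Markov's inequality applies.

\medskip
\textbf{Lower bound.}
It suffices to treat $L=1$, the largest class. We use Assouad's method~\cite{Tsybakov}. For $\theta\in\{\pm\tau\}^n$, take $\rho=\kb00$ and let $\cE_k$ be conjugation by $\exp(i\theta_k\kb11)$. The left KD state is
\[
\Upsilon_\theta=\sum_{m_1,\dots,m_n=0}^{q-1}\exp\Big(i\sum_k\theta_k\delta_{m_k,1}\Big)\,\kb{m_n,\dots,m_1,0}{0,m_n,\dots,m_1}.
\]
The kets in this sum are orthonormal, and so are the bras. Let $\xi_k$ be independent Bernoulli variables with mean $1/q$. If $2n\tau\le\pi$, then
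\begin{equation}\label{eq:sep}
\|\Upsilon_\theta-\Upsilon_{\theta'}\|_p=q^{n/p}\Big\|e^{i\sum_k(\theta_k-\theta_k')\xi_k}-1\Big\|_{L^p}\ge\frac2\pi q^{n/p}\Big\|\sum_k(\theta_k-\theta_k')\xi_k\Big\|_{L^p}.
\end{equation}

To bound the last norm, subtract an independent copy $\xi'$. The difference $\xi_k-\xi_k'$ is distributed as $r_k|\xi_k-\xi_k'|$, where the $r_k$ are independent uniform signs, and $\E|\xi_k-\xi_k'|\ge1/q$. For any $h$ fixed signs, the triangle and Jensen inequalities give the first step in
\[
\Big\|\sum_{k=1}^h\pm\xi_k\Big\|_{L^p}\ge\frac1{2q}\Big\|\sum_{k=1}^hr_k\Big\|_{L^p}\ge\frac cq\sqrt{h\min\{p,h\}} .
\]
For the second step, split the $r_k$ into $\ell=\lfloor\min\{p,h\}\rfloor$ groups of at least $h/(2\ell)$ terms each. By symmetry and the Paley--Zygmund inequality, each group sum exceeds $c\sqrt{h/\ell}$ with probability at least $c$. All groups do so together with probability at least $c^\ell$, and $c^{\ell/p}\ge c$.

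Consequently, if $\theta$ and $\theta'$ differ in at least $n/10$ places, the distance in Eq.~\eqref{eq:sep} is at least $c_q'\tau d^{1/p}\sqrt{n\min\{p,n\}}$, for some $c_q'>0$ depending only on $q$. Choose $\tau$ so that this equals $3\varepsilon$. Then
\[
n\tau\le\frac{3\varepsilon}{c_q'}\,2^{-n/p}\sqrt{\max\{1,n/p\}}\le\frac{3\varepsilon}{c_q'},
\]
so the condition $2n\tau\le\pi$ holds for $\varepsilon\le c_q$. Round the output of the protocol to the nearest $\Upsilon_{\hat\theta}$. With probability at least $2/3$, fewer than $n/10$ signs of $\hat\theta$ are wrong. The expected number of wrong signs is therefore at most $0.4n$.

Now let $\theta$ and $\theta'$ differ in one place. A run uses the corresponding channel once, so the two purified outputs of the run have overlap at least $\cos\tau$ in modulus, whatever the earlier record. The conditional outcome distributions then have Bhattacharyya coefficient at least $\cos\tau$. By induction over the runs, the full records have coefficient at least $\cos^N\tau$. Their total variation distance is at most $(1-\cos^{2N}\tau)^{1/2}\le\tau\sqrt N$.

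For uniformly random $\theta$, each sign is thus wrong with probability at least $(1-\tau\sqrt N)/2$. Comparing with $0.4n$ gives $\tau\sqrt N\ge1/5$, that is, $N=\Omega_q(n\min\{p,n\}d^{2/p}/\varepsilon^2)$. \qed

\twocolumngrid
\end{document}
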